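# WHAT IT COSTS TO LEARN THE BILL: A CUBE-ROOT LAW FOR TARGETED INFERENCE UNDER A WELFARE BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experiment with $T$ units must estimate prespecified contrasts while losing at most $B$ in welfare. The best allocation depends on unknown reward gaps. We determine how much precision is lost by having to learn them. Consider a Gaussian linear bandit with $K$ arms in dimension $d$, whose budget must hold in expectation and with probability $1-\delta$. Put $\Gamma=d(\min\{d,\log K\}+\log(e/\delta))$. For $B\gtrsim\sqrt{\Gamma T}$, a pilot followed by a frozen design has worst-target risk at most $1+O((\Gamma T/B^2)^{1/3})$ times that of the oracle design. This holds at every instance with bounded gaps, ties included, and the pilot is charged to both horizon and budget. For $d$ and $K/d$ above a universal constant and $K/\delta\ge d^2$, we prove a matching worst-case lower bound for all adaptive policies and all estimators. The minimax relative excess risk is then of order $(\Gamma T/B^2)^{1/3}$, with universal constants and no logarithmic gap.

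## 1 INTRODUCTION

A welfare budget is measured against the best action, whether or not the experiment studies that action. Suppose that a firm wants the difference between two new offers, each of which loses about $B/T$ per customer relative to an incumbent. An oracle splits the customers equally between the new offers and never shows the incumbent. The firm cannot do this, because without observing the incumbent it does not know what it is spending. Customers used to measure the bill say nothing about the contrast, and any remaining uncertainty about the bill calls for a safety margin.

Simchi-Levi & Wang (2023) identify the rate at which regret trades against estimation error. Ma, Cai & Wei (2026) describe the tradeoff geometrically for linear functionals, up to constant factors. Our starting point is *Not All Exploration Is Informative* (Anonymous, 2027), which studies the oracle risk $\Phi$ of a welfare-constrained design. Its Theorem 4.5 gives a local lower bound of $\Phi/16$ and attains $\Phi$ by a design that knows the gaps. Its Theorem 4.1 compares a learned design with a regularized reference. That certificate needs a separated best arm and a leverage condition, and its welfare bound excludes the pilot.

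We compare a learned experiment directly with $\Phi$. The ratio tends to one uniformly over instances, and we find the exact order of its excess over one.

Our contributions are:

1. **A gap-free pilot-to-deployment guarantee.** Theorem 4.2 attains $(1+O((\Gamma T/B^2)^{1/3}))\Phi$ for every set of arms and targets. It needs no separation, regularization or leverage condition. Proposition 4.3 shows that the leading constant one is locally optimal.
2. **Matching second-order lower bounds.** Theorem 4.4 gives the dependence on $\delta$ in an ordinary multi-armed bandit. Theorem 4.5 gives the dependence on $d$ and $K$, even when the budget is required only in expectation.
3. **The minimax price of unknown gaps.** Theorem 4.1 combines these bounds. In the worst case, fully sequential designs and biased estimators improve on a frozen design by at most a constant factor in relative excess risk.

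Section 2 defines the price, Section 3 gives the procedure, Section 4 states the theorems, and Section 5 discusses their scope. Appendix B compares the closest work, and Appendices C–F contain the proofs.

## 2 PROBLEM: TARGET PRECISION WHEN COSTS ARE UNKNOWN

**Arms and targets.** Fix $d\ge1$ and $K\ge\max\{2,d\}$. A *geometry* consists of at most $K$ arms $x_a$ spanning $\mathbb R^d$ and a finite nonempty set $\mathcal C\subset\mathbb R^d\setminus\{0\}$ of targets. In round $t\le T$, a possibly randomized policy uses the past to choose $I_t$ and observes
$$Y_t=x_{I_t}^\top\theta+\xi_t,\qquad \xi_t\overset{\rm iid}{\sim}\mathrm N(0,1).$$
Let $\Delta_a(\theta)=\max_{a'}(x_{a'}-x_a)^\top\theta$ and $\Theta=\{\theta:\max_a\Delta_a(\theta)\le1\}$. If $N$ is the vector of pull counts, the welfare loss is $R_T=\Delta(\theta)^\top N$. Throughout, $0<B\le T$ and $b=B/T$.

**The oracle.** For an allocation $n\ge0$, put
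$$M(n)=\sum_an_ax_ax_a^\top,\qquad f(n)=\max_{c\in\mathcal C}c^\top M(n)^{-1}c.$$
Here $c^\top M^{-1}c$ means $\sup_v(2c^\top v-v^\top Mv)$. It equals $c^\top M^\dagger c$ if $c$ lies in the range of $M$, and $+\infty$ otherwise. Thus $f$ is lower semicontinuous, does not increase when $M(n)$ increases in Loewner order, and satisfies $f(sn)=f(n)/s$ for $s>0$. Define
$$\Phi(\theta)=\min\{f(n):n\ge0,\ \mathbf 1^\top n\le T,\ \Delta(\theta)^\top n\le B\}\in(0,\infty).\tag{2.1}$$
This equals the oracle in Equation (G.1) of Anonymous (2027). Indeed, unused rounds can go to a best arm, and an arbitrarily small admixture of a positive feasible allocation makes $M(n)$ invertible.

**The price.** A *procedure* is a policy together with estimators $\widehat\tau_c$. Its risk is
$$\mathrm{Risk}(\theta)=\max_{c\in\mathcal C}\mathbb E_\theta(\widehat\tau_c-c^\top\theta)^2.$$
For $\delta\in(0,1]$, call it *feasible* if
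$$\mathbb E_\theta R_T\le B\quad\text{and}\quad\mathbb P_\theta(R_T>B)\le\delta\qquad\text{for all }\theta\in\Theta.\tag{2.2}$$
The choice $\delta=1$ leaves only the expected budget. The price of a geometry is
$$\mathrm{Price}=\inf_{\text{feasible procedures}}\ \sup_{\theta\in\Theta}\frac{\mathrm{Risk}(\theta)}{\Phi(\theta)}-1,$$
with $\inf\emptyset=\infty$. Let $\mathcal P=\mathcal P(d,K,\delta,T,B)$ be its supremum over geometries.

**Example 2.1 (Two offers and an incumbent).** *Take arms $e_1,e_2,e_3$, target $e_1-e_2$ and $\theta=(-b,-b,0)$. The oracle allocation is $(T/2,T/2,0)$, and $\Phi=4/T$.*

Heuristically, giving a fraction $\eta$ of the rounds to the incumbent measures the bill with relative error $1/(b\sqrt{\eta T})$. The lost fraction and this margin balance at $\eta=(T/B^2)^{1/3}$. A lower bound must also exclude gains from sequential sampling, randomization and shrinkage.

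## 3 A PILOT THAT MEASURES RELATIVE COSTS

How accurately must the gaps be known? Every feasible allocation satisfies $\sum_an_a(\Delta_a+b)\le2B$. It is therefore enough to learn each $\Delta_a+b$ to small relative error. Expensive arms need little absolute precision, and nearly tied arms need not be separated. Set
$$\Gamma=d\big(\min\{d,\log K\}+\log(e/\delta)\big),\qquad\eta=(\Gamma T/B^2)^{1/3}.\tag{3.1}$$
The procedure uses a universal constant $\kappa$, fixed in Appendix D, and the integer rounding $\mathrm{Round}(n,g,\varepsilon)$ of Lemma C.2. Ties are broken by a fixed measurable rule.

**Algorithm 1 (Relative-cost pilot and frozen deployment).**

1. Put $L=\lceil\log_2(1/b)\rceil$, $g_k=2^kb$ and $s_k=\eta T2^{-3k/2}$. Let $\mathcal A_L$ contain all arms.
2. For $k=L,L-1,\dots,0$:
   - Take the design $p_k$ of Lemma C.1 on $\mathcal A_k$ and play $\mathrm{Round}(s_kp_k,0,1/2)$.
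   - From this phase alone, compute least-squares means $\widehat\mu_{k,a}$ and gaps $D_{k,a}=\max_{a'\in\mathcal A_k}\widehat\mu_{k,a'}-\widehat\mu_{k,a}$ for $a\in\mathcal A_k$.
   - If $k\ge1$, set $\mathcal A_{k-1}=\{a\in\mathcal A_k:D_{k,a}\le g_k/2\}$.
3. Set $\widehat\Delta_a=\min\{1,D_{k,a}\}$, where $k$ is the last phase in which $a$ is active.
4. Let $\widehat n$ solve (2.1) with $\widehat\Delta$ in place of $\Delta(\theta)$. Play $\widetilde n=\mathrm{Round}((1-\kappa\eta)\widehat n,\widehat\Delta,\eta)$ and estimate the targets by least squares from these observations alone.
5. Give all remaining rounds to an arm with $\widehat\Delta_a=0$.

**Proposition 3.1 (Relative-cost certificate).** *There is a universal $C$ such that the following holds if $\eta\le1/C$. The pilot uses at most $C\eta T$ rounds. For each $\theta\in\Theta$, there is a random variable $W\ge0$ with $\|W\|_{L^p}\le C\eta$ for $p=\log(e/\delta)$, such that*
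$$|\widehat\Delta_a-\Delta_a|\le W\big(b+\min\{\Delta_a,\widehat\Delta_a\}\big)\quad\text{for all }a,\tag{3.2}$$
*and the pilot's welfare loss is at most $(C\eta+W)B$.*

Inequality (3.2) holds on every sample path, including those on which the best arm is discarded. This is what lets us bound mean squared error without a factor $\log T$.

## 4 THEORY: ATTAINING AND PRICING THE ORACLE

Let $\Gamma_-=d\big(\min\{d,\log(K/d)\}+\log(e/\delta)\big)$.

**Theorem 4.1 (Cube-root law).** *There is a universal $C$ with the following property. If $C\sqrt{\Gamma T}\le B\le T/2$, then*
$$\mathcal P\le C(\Gamma T/B^2)^{1/3}.$$
*If also $d\ge C$ and $K\ge Cd$, then*
$$\mathcal P\ge C^{-1}(\Gamma_-T/B^2)^{1/3}.$$
*When in addition $K/\delta\ge d^2$, we have $\Gamma\le2\Gamma_-$, so that*
$$\boxed{\ \mathcal P\asymp\left(\frac{d\,\big(\min\{d,\log K\}+\log(e/\delta)\big)\,T}{B^2}\right)^{1/3}\ }$$
*with universal constants.*

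For example, fix $d$, $K$ and $\delta$ as in the last statement. A budget proportional to $T$ has price of order $T^{-1/3}$, and a budget $T^{2/3}$ has price of order $T^{-1/9}$.

### 4.1 Pilot-to-oracle guarantee

Can a small cost error spoil the design? The optimizer of (2.1) may jump when the gaps change. Its value is stable, however: by (3.2), a slightly shrunken oracle allocation is feasible for the plug-in problem. No regularization is needed.

**Theorem 4.2 (Gap-free oracle inequality).** *There is a universal $C$ such that, for every geometry and $C\sqrt{\Gamma T}\le B\le T$, Algorithm 1 is feasible and*
$$\mathrm{Risk}(\theta)\le\mathbb E_\theta f(\widetilde n)\le(1+C\eta)\,\Phi(\theta)\qquad\text{for all }\theta\in\Theta.$$
*Given the pilot, $\widehat\tau_c$ has exactly the law $\mathrm N\big(c^\top\theta,\ c^\top M(\widetilde n)^{-1}c\big)$.*

The estimators are thus unbiased, and the usual Gaussian intervals have exact coverage. The pilot does not depend on the targets.

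Could another procedure do much better than the oracle? The next result excludes this locally, in every geometry.

**Proposition 4.3 (Local bound with constant one).** *Suppose that $\eta_1=(d^2T/B^2)^{1/3}\le1/7$. For any $\theta_0$, let*
$$\mathcal N=\{\theta:|x_a^\top(\theta-\theta_0)|\le\pi\eta_1(\Delta_a(\theta_0)+b)\text{ for all }a\}.$$
*Every procedure with $\mathbb E_\theta R_T\le B$ on $\mathcal N$ satisfies*
$$\sup_{\theta\in\mathcal N}\mathrm{Risk}(\theta)\ge\frac{\Phi(\theta_0)}{1+20\eta_1}.$$

This takes the place of the factor $1/16$ in Anonymous (2027, Theorem 4.5). The hypotheses differ: that theorem imposes the budget at $\theta_0$ only, whereas we impose it on a neighborhood.

### 4.2 Necessity under a high-probability budget

Is the safety margin in Example 2.1 unavoidable? A nearly efficient procedure seldom observes the incumbent. It therefore cannot rule out an incumbent good enough to put the experiment over budget.

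**Theorem 4.4 (Price of confidence).** *Take arms $e_1,\dots,e_d$ and one target $c\ne0$ with $u\ge1$ zero coordinates. Suppose that $B\le T/2$, $\delta\le1/3$, $u\log(1/\delta)\ge512\pi^2$ and*
$$v:=\big(u\log(1/\delta)\,T/B^2\big)^{1/3}\le1.$$
*Then $\mathrm{Price}\ge v/32$.*

Together with Theorem 4.2, this shows that the three-arm geometry of Example 2.1 has price of order $(\log(1/\delta)T/B^2)^{1/3}$, for small $\delta$ and budgets in the range of Theorem 4.1.

### 4.3 Necessity under an expected budget

Does the obstruction survive if overspending on one path can be offset on another? It does, but the construction changes. We offer a full dose and a slightly reduced dose of one treatment, together with many incumbents. The full dose gives more information per round, and the reduced dose gives more per unit of welfare. The right choice depends on the value of the best incumbent, and neither dose reveals that value.

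**Theorem 4.5 (Price of an unknown benchmark).** *Put $\Gamma_0=d\min\{d,\log(K/d)\}$. There is a universal $C$ such that, if $d\ge C$, $K\ge Cd$ and $C\sqrt{\Gamma_0T}\le B\le T/2$, some geometry with a single target satisfies*
$$\mathrm{Price}\ge C^{-1}(\Gamma_0T/B^2)^{1/3}\qquad\text{for every }\delta\in(0,1].$$

The incumbents are built from a random codebook. We show that a parameter aligned with one codeword is hard to tell from a Gaussian parameter, even for a policy that knows the codebook and queries it adaptively.

## 5 DISCUSSION

The welfare-constrained oracle can be learned uniformly over instances, at a cube-root price. Both lower bounds come from the need to learn the best mean reward through arms that carry no information about the target.

The results concern stationary Gaussian rewards and model-based risk, and do not address design-based inference. The constants are large and not optimized. The rate is a worst case over geometries, and the geometry in Theorem 4.5 depends on $T$ and $B$. We do not determine the price of each fixed geometry under an expected budget. When $K/\delta<d^2$, the two bounds in Theorem 4.1 may differ by a factor of order $(\log d)^{1/3}$.

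## A NOTATION AND PROOF MAP

Logarithms are natural. The letter $C$ denotes a universal constant that may change between occurrences, and $\|\cdot\|_p$ is the $L^p$ norm when applied to a random variable.

| Result | Main ingredient | Location |
|---|---|---|
| Proposition 3.1, Theorem 4.2 | Pathwise relative error; homogeneity of $f$ | D |
| Proposition 4.3, Theorem 4.4 | van Trees inequality; change of measure | E |
| Theorems 4.5 and 4.1 | Adaptive soft covering; two-dose reduction | F |

## B CLOSEST WORK AND WHAT IS NEW

| Work | Criterion | Guarantee |
|---|---|---|
| Simchi-Levi & Wang (2023) | Regret and gap error | Pareto rates |
| Ma, Cai & Wei (2026) | Root regret times interval length | Optimal up to constants |
| Lin, Ham & Bojinov (2026) | Weighted sum of error and regret | Oracle rate |
| Anonymous (2027) | Target risk under a budget | Factor 16 with known gaps; transfer to a regularized reference |
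| This paper | Target risk under a budget | Leading constant one; minimax order of the excess |

Ma, Cai & Wei also treat nonparametric models, which we do not. Pronzato (2010) studies optimal and adaptive design under a cost constraint. Erraqabi et al. (2017) compete with the best static allocation for a weighted sum of reward and error. In a weighted sum, the best mean is only an additive constant. Under a regret budget it determines the feasible set, and our lower bounds exploit this.

Several of our tools are established. The pilot adapts phased elimination with G-optimal designs (Lattimore & Szepesvári, 2020, Chapter 22). Calibrating each phase to the cost of its failure is also how arXiv:2612.23457 removes logarithms from regret bounds. We use the van Trees inequality in the manner of Gill & Levit (1995).

Lemma F.1 builds on soft covering (Wyner, 1975; Han & Verdú, 1993) and on information bounds for adaptive sensing (Arias-Castro et al., 2013). Because the policy may depend on the codebook, we make the covering uniform over all Gaussian posteriors. Estimation of the optimal value is studied by Maiti et al. (2026) and in arXiv:2612.11476, for sets including the ball and the cube. Our proofs do not use their results.

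## C AUXILIARY DESIGN AND INFORMATION TOOLS

**Lemma C.1 (Kiefer & Wolfowitz, 1960).** *Every finite nonempty family of arms in $\mathbb R^d$ carries a probability vector $p$ with $x_a^\top M(p)^{-1}x_a\le d$ for every arm in the family.*

For a family that does not span $\mathbb R^d$, the theorem is applied within its span.

**Lemma C.2 (Rounding with a cost).** *For $n\ge0$, a vector $g$ with entries in $[0,1]$ and $\varepsilon\in(0,1)$, there is an integer allocation $n'=\mathrm{Round}(n,g,\varepsilon)$, supported within the support of $n$, such that*
$$M(n')\succeq M(n),\qquad\mathbf 1^\top n'\le(1+\varepsilon)\mathbf 1^\top n+\frac{Cd}{\varepsilon^2},\qquad g^\top n'\le(1+\varepsilon)g^\top n+\frac{Cd}{\varepsilon^2}.$$

*Proof.* By de Carli Silva, Harvey & Sato (2016, Theorem 3 of the arXiv version), for positive semidefinite $r\times r$ matrices $A_a$ there are weights $y_a\ge0$, at most $Cr/\varepsilon^2$ of them nonzero, with
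$$\sum_aA_a\preceq\sum_ay_aA_a\preceq(1+\varepsilon)\sum_aA_a.$$
Apply this to the block-diagonal matrices $A_a=n_a\operatorname{diag}(x_ax_a^\top,1,g_a)$ and set $n'_a=\lceil y_an_a\rceil$. □

**Lemma C.3 (van Trees inequality for adaptive designs).** *Let $\theta=\theta_0+S\zeta$, where $S$ is a matrix and the coordinates of $\zeta$ are independent with density $\rho^{-1}\cos^2(\pi z/(2\rho))$ on $[-\rho,\rho]$. Let $\bar n$ be the prior mean of $\mathbb E_\theta N$. Every estimator satisfies*
$$\mathbb E(\widehat\tau-c^\top\theta)^2\ge c^\top S\big(S^\top M(\bar n)S+\pi^2\rho^{-2}I\big)^{-1}S^\top c.$$

*Proof.* We may assume that the left side is finite. The action kernels do not depend on $\theta$, so the likelihood score for $\zeta$ is $S^\top\sum_tx_{I_t}\xi_t$. Given $\zeta$, this martingale has mean zero and covariance $S^\top M(\mathbb E_\theta N)S$. The prior score has covariance $\pi^2\rho^{-2}I$. Their sum $\psi$ therefore has covariance $F=S^\top M(\bar n)S+\pi^2\rho^{-2}I$.

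The prior density vanishes on the boundary, so integration by parts gives $\mathbb E[(\widehat\tau-c^\top\theta)\psi]=S^\top c$. Take the inner product with $F^{-1}S^\top c$ and apply Cauchy–Schwarz. □

## D PROOFS FOR THE PILOT AND DEPLOYMENT

By (3.1),
$$d\le\Gamma=\eta^3bB\le\eta^3B\le\eta^3T.\tag{D.1}$$

### D.1 Proof of Proposition 3.1

**Length.** By Lemma C.2, phase $k$ has length $m_k\le2s_k+Cd$. Since $L+1\le2^L<2/b$, (D.1) gives
$$\sum_km_k\le C\eta T+Cd/b\le C\eta T\le T.$$

**Errors within a phase.** Put $\mu_a=x_a^\top\theta$ and $\epsilon_k=2\max_{a\in\mathcal A_k}|\widehat\mu_{k,a}-\mu_a|$. Given the earlier phases, Lemmas C.1 and C.2 let us write the errors as $v_a^\top Z$, with $Z\sim\mathrm N(0,I_d)$ and $\|v_a\|^2\le d/s_k$. The function $\max_a|v_a^\top Z|$ is $\sqrt{d/s_k}$-Lipschitz and has mean at most $\sqrt{d/s_k}\,\min\{\sqrt d,\sqrt{2\log(2K)}\}$. With $p=\log(e/\delta)\ge1$, Gaussian concentration gives
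$$\|\epsilon_k\|_{8p}\le C\sqrt{\Gamma/s_k}=C\eta\,g_k2^{-k/4}.$$
Define
$$U=\sum_k\epsilon_k\mathbf 1\{\epsilon_k>g_k/4\},\qquad W=\frac Ub+4\sum_k\frac{\epsilon_k}{g_k}.$$
The $k$th term of $U$ is at most $g_k(4\epsilon_k/g_k)^8$. Hence
$$\|W\|_p\le\sum_k2^k(C\eta)^82^{-2k}+C\eta\sum_k2^{-k/4}\le C\eta.$$

**Relative accuracy.** Let $u_k=\min_{a\in\mathcal A_k}\Delta_a$, so that $u_L=0$. For $a\in\mathcal A_k$,
$$|D_{k,a}-(\Delta_a-u_k)|\le\epsilon_k.\tag{D.2}$$
If $k\ge1$ and $\epsilon_k\le g_k/4$, a best active arm survives phase $k$, so $u_{k-1}=u_k$. In every case the empirical leader survives, so $u_{k-1}\le u_k+\epsilon_k$. Thus $u_k\le\sum_{j>k}\epsilon_j\mathbf 1\{\epsilon_j>g_j/4\}$, and (D.2) gives
$$|D_{k,a}-\Delta_a|\le U+\epsilon_k\mathbf 1\{\epsilon_k\le g_k/4\}.\tag{D.3}$$

Let $k$ be the last phase of arm $a$. We claim that $b+\min\{\Delta_a,D_{k,a}\}\ge g_k/4$ whenever $\epsilon_k\le g_k/4$. For $k=0$ this holds because $b=g_0$. For $k\ge1$, elimination means $D_{k,a}>g_k/2$, and (D.2) then gives $\Delta_a\ge g_k/4$.

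The claim and (D.3) prove (3.2) with $D_{k,a}$ in place of $\widehat\Delta_a$. As $\Delta_a\le1$, truncation at one does not increase the left side and does not change the right side.

**Welfare.** Let $a\in\mathcal A_k$ with $k<L$. Then $D_{k+1,a}\le g_k$, so (D.3) gives $\Delta_a\le2g_k+U$. The same bound holds for $k=L$, since $g_L\ge1$. Using $\sum_kg_k\le4$ and (D.1), the pilot loses at most
$$\sum_km_k(2g_k+U)\le4\eta B\sum_k2^{-k/2}+Cd+UT\le(C\eta+W)B.\qquad□$$

### D.2 Proof of Theorem 4.2

Assume $\kappa\eta\le1/2$. Until $\kappa$ is chosen, the constants $C$ do not depend on it. By (D.1), $d/\eta^2\le\eta B\le\eta T$. Lemma C.2 therefore gives
$$\mathbf 1^\top\widetilde n\le(1-\kappa\eta+C\eta)T,\qquad\widehat\Delta^\top\widetilde n\le(1-\kappa\eta+C\eta)B.$$
For large $\kappa$, the pilot and $\widetilde n$ together fit within $T$ rounds, and $\widehat\Delta^\top\widetilde n\le B$. Step 5 is possible because the leader of phase $0$ has $\widehat\Delta_a=0$.

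**Feasibility.** Let $N'$ count all pulls after the pilot. Then $\widehat\Delta^\top N'=\widehat\Delta^\top\widetilde n$, and (3.2) gives
$$\Delta^\top N'\le\widehat\Delta^\top N'+W(bT+\widehat\Delta^\top N')\le(1-\kappa\eta+C\eta+2W)B.$$
Adding the pilot yields $R_T\le(1-\kappa\eta+C\eta+3W)B$. We have $\mathbb EW\le C\eta$, and Markov's inequality for $W^p$ gives $\mathbb P(W>eC\eta)\le e^{-p}\le\delta$. A sufficiently large universal $\kappa$ thus ensures both parts of (2.2). Fix this $\kappa$. The condition $\kappa\eta\le1/2$ then follows from $B\ge C\sqrt{\Gamma T}$ with $C$ large.

**Risk.** Let $n^\star$ solve (2.1). By (3.2), $\widehat\Delta^\top n^\star\le(1+2W)B$, so $n^\star/(1+2W)$ is feasible for the plug-in problem. Consequently, on every path,
$$f(\widetilde n)\le\frac{f(\widehat n)}{1-\kappa\eta}\le\frac{1+2W}{1-\kappa\eta}\,\Phi(\theta).$$
In particular, every target is estimable. Given the pilot, $\widetilde n$ is a fixed design with fresh Gaussian noise, which gives the stated law of $\widehat\tau_c$. Taking expectations proves the risk bound. □

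## E LOCAL AND HIGH-PROBABILITY LOWER BOUNDS

### E.1 Proof of Proposition 4.3

Write $\Delta=\Delta(\theta_0)$ and $w_a=\Delta_a+b$. Apply Lemma C.1 to the vectors $x_a/\sqrt{w_a}$ to obtain $p$. Put $n^\circ_a=Bp_a/w_a$ and $M^\circ=M(n^\circ)\succ0$. Since $\sum_an^\circ_aw_a=B$, we have
$$\mathbf 1^\top n^\circ\le T,\qquad\Delta^\top n^\circ\le B,\qquad x_a^\top(M^\circ)^{-1}x_a\le\frac{dw_a}B\le\frac{dTw_a^2}{B^2}.$$

Use Lemma C.3 with $S=(M^\circ)^{-1/2}$ and $\rho=\pi/\sqrt{\eta_1}$. The prior is supported in $\mathcal N$, because
$$|x_a^\top S\zeta|\le\frac{\sqrt{dT}\,w_a}{B}\cdot\sqrt d\,\rho=\pi\eta_1w_a.$$
Applying the lemma to each target gives $\sup_{\mathcal N}\mathrm{Risk}\ge f(\bar n+\eta_1n^\circ)$.

For $\theta\in\mathcal N$, comparison with a best arm at $\theta_0$ gives $\Delta_a(\theta)\ge(1-\pi\eta_1)\Delta_a-2\pi\eta_1b$. Averaging the budget constraint over the prior yields
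$$\Delta^\top\bar n\le\frac{1+2\pi\eta_1}{1-\pi\eta_1}B\le(1+6\pi\eta_1)B.$$
Also $\mathbf 1^\top\bar n=T$. Thus $(\bar n+\eta_1n^\circ)/(1+20\eta_1)$ is feasible in (2.1) at $\theta_0$, and homogeneity of $f$ finishes the proof. □

### E.2 Proof of Theorem 4.4

Put $\lambda=\log(1/\delta)$ and $h=vb$, so that $vTh^2=u\lambda$. Suppose that a feasible procedure has $\mathrm{Risk}\le(1+v/32)\Phi$ on $\Theta$. Call the $u$ arms with $c_a=0$ incumbents, and let $N_0$ be their total count.

**Efficiency limits incumbent sampling.** For $|t|\le h/4$, let
$$\theta_a(t)=\begin{cases}-b+h/4+t\operatorname{sign}(c_a),&c_a\ne0,\\0,&c_a=0.\end{cases}$$
The arms with $c_a\ne0$ have gaps in $[b-h/2,b]$. Hence $\theta(t)\in\Theta$, the allocation $n_a=T|c_a|/\|c\|_1$ is feasible, and $\Phi(\theta(t))\le\|c\|_1^2/T$. Lemma C.3 with $S=\operatorname{sign}(c)$ and $\rho=h/4$ gives
$$\frac{1+v/32}{T}\ge\frac1{T-\bar n_0+16\pi^2/h^2},$$
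where $\bar n_0$ is the prior mean of $\mathbb E_{\theta(t)}N_0$. Since $16\pi^2/h^2=16\pi^2vT/(u\lambda)\le vT/32$, it follows that $\bar n_0\le vT/16$.

Fix $\theta=\theta(t)$ with $\mathbb E_\theta N_0\le vT/16$. The event $E=\{N_0<vT/4\}$ has $\mathbb P_\theta(E)\ge3/4$. Moreover, some incumbent $a$ has $\mathbb E_\theta N_a\le vT/(16u)$.

**A better incumbent breaks the budget.** Let $\theta'=\theta+he_a$. Its gaps are at most $b+h\le1$, and every non-incumbent has gap at least $b+h/2$. On $E$, the loss under $\theta'$ is at least $(1-v/4)(1+v/2)B>B$. Feasibility therefore gives $\mathbb P_{\theta'}(E)\le\delta$. By the chain rule and data processing for relative entropy,
$$\frac\lambda{32}\ge\frac{h^2}2\,\mathbb E_\theta N_a=\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\ge\frac34\lambda-\log2.$$
This is false for $\lambda\ge\log3$. □

## F THE EXPECTED-BUDGET LOWER BOUND

In Sections F.1 and F.2, a *query* to a point $z$ returns $hz^\top\zeta$ plus independent standard Gaussian noise. The scale $h>0$ is known and $\zeta$ is hidden. Query strategies may be adaptive and randomized.

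### F.1 A codebook whose best value is hard to test

**Lemma F.1 (Adaptive soft covering).** *Let $k$ and $J$ be integers, with $k$ above a universal constant and $k^3\le J\le e^{k/128}$. There are points $z_1,\dots,z_J$ spanning $\mathbb R^k$, with $3/4\le\|z_j\|^2\le2$, and a probability measure $\gamma_0$ on*
$$G=\{\zeta:\max_j|z_j^\top\zeta|\le1/4\},$$
*with the following property. Let $\gamma_1$ be uniform on the $z_j$. For every $h$ and every strategy making at most $k\log J/(100h^2)$ queries to the $z_j$, the transcript laws under $\zeta\sim\gamma_0$ and $\zeta\sim\gamma_1$ are within $1/4$ in total variation.*

*Proof.* **Choice of the codebook.** Draw the $z_j$ independently from $\gamma=\mathrm N(0,I_k/k)$. They span almost surely. Chi-square tail bounds show that all the norm conditions hold except with probability $2Je^{-k/64}\le2e^{-k/128}$.

Let $\mathcal Q$ be the class of sets $\{q>0\}$, where $q$ is a polynomial of degree at most two. Its VC dimension is at most $(k+1)(k+2)/2$ (Dudley, 1978). For a class of VC dimension $V$, the expected uniform deviation of an empirical measure on $J$ points is at most $C\sqrt{V/J}$ (Vershynin, 2018, Theorem 8.3.23). By Markov's inequality, we can therefore fix a spanning codebook that satisfies the norm conditions and
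$$\alpha:=\sup_{A\in\mathcal Q}|\gamma_1(A)-\gamma(A)|\le Ck/\sqrt J\le CJ^{-1/6}.\tag{F.1}$$
Under $\gamma$, each $z_j^\top\zeta$ is centered Gaussian with variance at most $2/k$. Thus $\gamma(G^{\mathsf c})\le2Je^{-k/64}\le0.01$. Set $\gamma_0=\gamma(\cdot\mid G)$.

**Information under the Gaussian prior.** Pad the strategy so that it makes exactly $n=\lfloor k\log J/(100h^2)\rfloor$ queries. Let $Q$ be the law of its transcript $\omega$ when $\zeta\sim\gamma$. Let $r(\zeta,\omega)$ be the density, with respect to $Q$, of the transcript law given $\zeta$. The query kernels cancel in this ratio. Hence, for each $\omega$, the function $\log r(\cdot,\omega)$ is a polynomial of degree at most two, and $\int r\,d\gamma=1$.

After any history, the posterior of $\zeta$ is Gaussian with covariance at most $I_k/k$. Each query therefore contributes at most $\frac12\log(1+2h^2/k)\le h^2/k$ to the mutual information. Under the joint law of $(\zeta,\omega)$, this gives $\mathbb E\log r\le(\log J)/100$. Since $y\log(1/y)\le1$ on $(0,1]$, the negative part of $\log r$ has expectation at most one. With $\Lambda=J^{1/12}$, Markov's inequality gives
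$$\mathbb P(r>\Lambda)\le0.12+12/\log J.\tag{F.2}$$

**Replacing the prior by the codebook.** Let $Q_1$ be the transcript law under $\gamma_1$. Every set $\{\zeta:r(\zeta,\omega)>y\}$ with $y>0$ belongs to $\mathcal Q$. By (F.1), for every $\omega$,
$$\frac{dQ_1}{dQ}(\omega)=\int r\,d\gamma_1\ge\int_0^\Lambda\gamma_1(r>y)\,dy\ge\int\min\{r,\Lambda\}\,d\gamma-\Lambda\alpha.$$
Also $1-\int\min\{r,\Lambda\}\,d\gamma\le\int r\mathbf 1\{r>\Lambda\}\,d\gamma$. Therefore
$$\mathrm{TV}(Q,Q_1)=\mathbb E_Q\Big(1-\frac{dQ_1}{dQ}\Big)_+\le\mathbb P(r>\Lambda)+\Lambda\alpha.$$
Replacing $\gamma$ by $\gamma_0$ adds at most $0.01$. By (F.1) and (F.2), the total is at most $0.13+12/\log J+CJ^{-1/12}$, which is below $1/4$ for large $k$. □

### F.2 Combining blocks

**Lemma F.2.** *There are universal constants $C_1,C_2$ with the following property. Let $D\ge C_1$ and $K'\ge C_1D$ be integers, and put $H=D\min\{D,\log(K'/D)\}/C_2$. There are a spanning set $\mathcal Z\subset\mathbb R^D$ of at most $K'$ points, containing $0$, and priors $\Pi_0,\Pi_1$ such that:*

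1. *under $\Pi_0$, $\max_{z\in\mathcal Z}|z^\top\zeta|\le1/4$;*
2. *under $\Pi_1$, $\max_{z\in\mathcal Z}z^\top\zeta\ge3/4$ and $\max_{z\in\mathcal Z}|z^\top\zeta|\le2$;*
3. *for every $h$ and every test making at most $H/h^2$ queries to $\mathcal Z$, the acceptance probabilities under the two priors differ by at most $1/3$.*

*Proof.* Put
$$k=\min\big\{D,\lfloor\sqrt{K'/(2D)}\rfloor\big\},\qquad m=\lfloor D/k\rfloor,\qquad J=\min\big\{\lfloor K'/(2m)\rfloor,\lfloor e^{k/128}\rfloor\big\}.$$
For large $C_1$, the integer $k$ is large. Moreover $K'/(2m)\ge K'k/(2D)\ge k^3$, so Lemma F.1 applies. We also have $mk\ge D/2$ and $\log J\ge\min\{D,\log(K'/D)\}/C$. Choose $C_2$ so that $H\le mk\log J/1200$.

Place a copy of the codebook in each of $m$ disjoint coordinate blocks of size $k$. Add $0$ and the unit vectors of the remaining coordinates. This gives a spanning set of at most $K'/2+D\le K'$ points.

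Under $\Pi_0$, the blocks of $\zeta$ are independent with law $\gamma_0$, and the remaining coordinates vanish. Obtain $\Pi_{1,i}$ by giving block $i$ the law $\gamma_1$ instead, and let $\Pi_1=m^{-1}\sum_i\Pi_{1,i}$. Properties 1 and 2 follow from the definition of $G$ and the norm bounds.

For property 3, let $E$ be the acceptance event. Let $F_i$ be the event that block $i$ receives more than $n_1=k\log J/(100h^2)$ queries. The event $E\setminus F_i$ can be decided with at most $n_1$ queries to block $i$: simulate the other blocks, and stop before exceeding the limit. Lemma F.1 gives
$$\mathbb P_{1,i}(E)\ge\mathbb P_0(E)-\mathbb P_0(F_i)-1/4.$$
The test makes at most $mn_1/12$ queries, so at most $m/12$ of the events $F_i$ occur. Averaging over $i$ gives $\mathbb P_1(E)\ge\mathbb P_0(E)-1/3$. The same argument applies to $E^{\mathsf c}$. □

### F.3 Proof of Theorem 4.5

**The geometry.** Apply Lemma F.2 with $D=d-2$ and $K'=K-2$. Then $H$ is within universal factors of $\Gamma_0$. Set
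$$w=\Big(\frac{HT}{1024B^2}\Big)^{1/3},\qquad h=32wb,\qquad\text{so that}\qquad H/h^2=wT.$$
If the constant in the theorem is large enough, then $w\le1/960$ and $64\pi^2/H\le1/60$. Hence
$$16w^2\le w/60,\qquad P:=64\pi^2/h^2\le wT/60.\tag{F.3}$$
In $\mathbb R\times\mathbb R\times\mathbb R^D$, take two doses and a family of incumbents:
$$x_+=(1,0,0),\qquad x_-=(1-w,0,0),\qquad x_z=(0,1,z)\quad(z\in\mathcal Z).$$
There are at most $K$ arms, and they span $\mathbb R^d$. The target is $c=(1,0,0)$.

For $|t|\le h/8$ and $\zeta$ in the support of either prior, let
$$\theta(t,\zeta)=(-7b+t,\ -6b-3h/8,\ h\zeta),\qquad V=h\max_{z\in\mathcal Z}z^\top\zeta\in[0,2h].$$
The two doses fall short of the best incumbent by
$$\Delta_+=b-3h/8+V-t,\qquad\Delta_-=\Delta_+-w(7b-t).$$
Since $h\le b/30$, we have
$$0<\Delta_-<\Delta_+\le3b/2,\qquad6wb\le\Delta_+-\Delta_-\le8wb=h/4.\tag{F.4}$$
So an incumbent is optimal, and $\Delta_\pm$ are the gaps of the doses. Incumbent gaps are at most $4h$. As $b\le1/2$, all these parameters lie in $\Theta$.

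Suppose that a feasible procedure has $\mathrm{Risk}\le(1+\varepsilon)\Phi$ on $\Theta$, where $\varepsilon=w/60$. Let $N_+$ and $N_-$ count the two doses, and let $N_0$ count all incumbents. Fix $\zeta$ and give $t$ the prior of Lemma C.3 with $\rho=h/8$. Write $\mathbb E_t$ for the prior average and $\bar n_+,\bar n_-,\bar n_0$ for the averaged expected counts. The lemma, with $S=c$, gives
$$\bar n_++(1-w)^2\bar n_-+P\ \ge\ \frac1{(1+\varepsilon)\,\mathbb E_t\Phi(\theta(t,\zeta))}.\tag{F.5}$$

**A low benchmark forces the full dose.** Under $\Pi_0$, we have $V\le h/4$ and hence $\Delta_+\le b$. Playing $x_+$ in every round is feasible, so $\Phi\le1/T$. The left side of (F.5) is at most $T-\bar n_0-w\bar n_-+P$. Therefore
$$\bar n_0+w\bar n_-\le\varepsilon T+P\le wT/30.\tag{F.6}$$

**A high benchmark excludes the full dose.** Under $\Pi_1$, we have $V\ge3h/4$. Hence $\Delta_+\ge b+h/4$, and (F.4) gives $\Delta_-\ge b$. Allocating $B/\Delta_-$ rounds to $x_-$ is feasible, so
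$$\Phi(\theta(t,\zeta))\le1/\mathcal I(t),\qquad\text{where }\mathcal I(t)=(1-w)^2B/\Delta_-\le T.$$
A random variable $X\in[a_1,a_2]\subset(0,\infty)$ satisfies Kantorovich's inequality,
$$\mathbb EX\cdot\mathbb EX^{-1}\le1+\frac{(a_2-a_1)^2}{4a_1a_2}.$$
As $t$ varies, $\Delta_-$ stays in an interval of length at most $8wb$ contained in $[b,\infty)$. Thus $\mathbb E_t\mathcal I\cdot\mathbb E_t\mathcal I^{-1}\le1+16w^2$, and the right side of (F.5) is at least
$$\frac{\mathbb E_t\mathcal I}{(1+\varepsilon)(1+16w^2)}\ge\mathbb E_t\mathcal I-(\varepsilon+16w^2)T.$$

At each $t$, the expected counts $n_\pm$ obey $\Delta_+n_++\Delta_-n_-\le B$. By (F.4),
$$(1-w)^2\Delta_+/\Delta_-\ge(1-2w)(1+4w)\ge1+w.$$
Multiplying the budget inequality by $(1-w)^2/\Delta_-$ therefore gives $n_++(1-w)^2n_-\le\mathcal I(t)-wn_+$. Average over $t$ and use (F.5) and (F.3) to obtain
$$w\bar n_+\le(\varepsilon+16w^2)T+P\le wT/20.\tag{F.7}$$

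**The allocation yields an impossible test.** Let $E=\{N_0\le wT,\ N_+\ge T/2\}$. Under $\Pi_0$, (F.6) gives $\bar n_0\le wT/30$ and $\bar n_0+\bar n_-\le T/30$. By Markov's inequality,
$$\mathbb P_0(E^{\mathsf c})\le\mathbb P_0(N_0>wT)+\mathbb P_0(N_0+N_->T/2)\le\tfrac1{30}+\tfrac2{30}=\tfrac1{10}.$$
Under $\Pi_1$, (F.7) gives $\mathbb P_1(E)\le1/10$.

A tester with query access to $\zeta$ can decide $E$. It draws $t$ and runs the procedure, generating the outcomes of both doses itself. It answers a pull of $x_z$ by querying $z$ and adding $-6b-3h/8$. It stops and rejects if a further query would make $N_0$ exceed $wT$.

This test makes at most $wT=H/h^2$ queries, yet its acceptance probabilities differ by at least $4/5$. That contradicts Lemma F.2. Hence $\mathrm{Price}\ge w/60\ge C^{-1}(\Gamma_0T/B^2)^{1/3}$. □

### F.4 Proof of Theorem 4.1

The upper bound is Theorem 4.2. For the lower bound, note that $\Gamma_-=\Gamma_0+d\log(e/\delta)\le\Gamma$.

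If $\delta>1/3$, then $\Gamma_-\le2\Gamma_0$ for large $d$ and $K/d$, and Theorem 4.5 suffices. If $\delta\le1/3$, also apply Theorem 4.4 with $c=e_1-e_2$ and $u=d-2$. Its hypotheses hold for large $C$, and $u\log(1/\delta)\ge d\log(e/\delta)/4$. The larger of the two lower bounds is at least $C^{-1}(\Gamma_-T/B^2)^{1/3}$.

Finally, $\Gamma\le\Gamma_-+d\log d$. If $K/\delta\ge d^2$, then $\log d\le\min\{d,\log(K/d)\}+\log(1/\delta)$, and so $\Gamma\le2\Gamma_-$. □
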